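# Two Students Suffice: Optimal Horizon-Free Distillation from a Noisy Expert at the Cost of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Sriraman, Liu, Hsu and Block showed that learning a clean expert from a noisy teacher can take exponentially many offline demonstrations, and that online feedback removes this cost. They asked whether a *computationally efficient* learner can avoid polynomial dependence on the horizon $H$. We show that it can, for log-linear teachers in any dimension. Our algorithm trains two students on each other's rollouts with a modified stochastic gradient step.

Suppose that the teacher has parameter norm $B$, and plays the clean action with probability at least $p$ and log-odds margin $\Delta$. We prove that the minimax number of episodes for error $\varepsilon$ is
$$\Theta\Big(\frac{B^2}{p\Delta^4\varepsilon}\log\frac{H}{p\varepsilon}\Big),$$
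and that our algorithm attains it without knowing the corruption. In the same model, every algorithm needs $\Omega(B^2H)$ episodes to match the teacher itself. For stochastic experts under temperature noise or dominated mixture noise, the horizon is replaced by the expected number of non-greedy actions of the *clean* expert. This dependence is also optimal up to a logarithm.

## 1 Introduction

In on-policy distillation, a student generates trajectories and a teacher labels the states it visits [1, 18]. With a perfect, realizable teacher, this interaction brings no worst-case statistical gain over behavior cloning [8]. Sriraman et al. [20] showed that noise changes the picture. If the goal is to recover a clean expert from a teacher who errs at a constant rate, offline learning can cost $e^{\Omega(H)}$ trajectories, while online learning can be horizon-free. Lee, Gil and Kang [13] then found the optimal online rate for finite policy classes and known noise.

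These horizon-free algorithms all keep a weight or run a test for every candidate policy. The gradient method in the experiments of [20] has no such guarantee, and [20, Section 4] asks whether any efficient method does.

We study this question for log-linear models with no bound on the dimension, a standard model of overparameterized language models [4, 17]. The teacher lies in the student's model class, as it does when the two share an architecture. The clean expert is a *decoding* of the teacher: its greedy policy, a lower-temperature version, or the policy left when mixture noise is removed. Our first result shows that the question cannot be answered by making the distillation loss small.

**Theorem 1 (Informal version of Proposition 1).** *Even for teachers with constant norm and margin, learning the clean expert offline takes $e^{\Omega(H)}$ trajectories. Matching the teacher's label distribution online takes $\Omega(H)$ episodes.*

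A horizon-free learner must therefore find the expert long before it can fit the teacher. Our main result does this with the running time of stochastic gradient descent (SGD).

**Theorem 2 (Informal version of Theorem 5 and Proposition 2).** *For a deterministic expert and unknown corruption, Algorithm 1 reaches error $\varepsilon$ after $O\big(\frac{B^2}{p\Delta^4\varepsilon}\log\frac{H}{p\varepsilon}\big)$ episodes. No algorithm, efficient or not, improves on this by more than a universal constant.*

The factor $\log H$ is thus unavoidable, and we call such a bound horizon-free. The same algorithm handles stochastic experts with no margin.

**Theorem 3 (Informal version of Theorem 6 and Proposition 3).** *Let the clean expert take $V$ non-greedy actions per episode in expectation. For a fixed level of temperature noise or dominated mixture noise, Algorithm 1 needs $\widetilde O(B^2(V+\varepsilon)/\varepsilon^2)$ episodes. For $V\ge1$, the dependence on $B$, $V$ and $\varepsilon$ is optimal up to a logarithm.*

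The teacher may be random at all $H$ steps, but the learner pays only for the steps at which the clean expert is random.

Section 2 gives the model and Section 3 the two barriers. Section 4 presents the algorithm and a guarantee for every decoder, which Sections 5 and 6 specialize. Section 7 discusses limitations and related work. The proofs are in the appendices.

## 2 Formal Problem Setup and Preliminaries

We work in an episodic MDP with horizon $H$, countably many states, a finite action set $\mathcal A$ and unknown transitions. The time step is part of the state. A policy $\pi$ induces a trajectory law $\mathbb P^\pi$ with expectation $\mathbb E^\pi$. We write $D^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$ for the squared Hellinger distance and $a\wedge b$ for $\min\{a,b\}$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

**Definition 1 (Log-linear teacher).** The learner knows a reference policy $q_0$ and features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$. Put
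$$q_\theta(a\mid s)\propto q_0(a\mid s)\exp\langle\theta,\phi(s,a)\rangle .$$
The teacher is $q^\star=q_{\theta^\star}$ for an unknown $\theta^\star$ with $\|\theta^\star\|\le B$, where $B\ge1$. Sums over actions run over the support of $q_0(\cdot\mid s)$.

**Definition 2 (Decoder).** A decoder is a known measurable map, which may depend on the state, from distributions on $\mathcal A$ to distributions on $\mathcal A$. We write $\pi_\theta(\cdot\mid s)$ for the decoding of $q_\theta(\cdot\mid s)$. The clean expert is $\pi^\star=\pi_{\theta^\star}$.

We use the online protocol of [20]. In each of $n$ episodes the learner fixes a policy and rolls it out. It then receives one label $y_h\sim q^\star(\cdot\mid s_h)$ at each visited state, independently given the states. It sees no rewards or teacher probabilities, and it cannot request a second label. Its error is
$$\operatorname{Err}(\hat\pi)=D^2(\mathbb P^{\pi^\star},\mathbb P^{\hat\pi}).$$
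If total rewards lie in $[0,1]$, the regret of $\hat\pi$ is at most $\sqrt{2\operatorname{Err}(\hat\pi)}$. It is $O(\operatorname{Err}(\hat\pi))$ when $\pi^\star$ is deterministic [8].

The *greedy decoder* plays a most likely action, with ties broken by a fixed rule.

**Definition 3 (Margin).** Let $p,\Delta\in(0,1]$. A state $s$ has a $(p,\Delta)$-margin if some action $a^\star$ satisfies $q^\star(a^\star\mid s)\ge p$ and $q^\star(a^\star\mid s)\ge e^{\Delta}q^\star(a\mid s)$ for all $a\neq a^\star$. The teacher has a $(p,\Delta)$-margin if every state visited by its greedy policy has one.

Our lower bounds are minimax over MDPs, features and teachers. They hold even when the learner knows the MDP.

## 3 Matching the Teacher Is Expensive

Following [20], let $\mathbb P^{\pi,q}$ be the law of the states visited by $\pi$ together with labels drawn from $q$. The experiments of [20] minimize a KL divergence between $\mathbb P^{\hat\pi,q^\star}$ and $\mathbb P^{\hat\pi,\hat q}$, where $\hat q$ is the student and $\hat\pi$ is its greedy policy. In either direction, this divergence is at least $D^2$.

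**Proposition 1.** *Consider teachers of norm at most $B$ with a $(\frac12,\frac12)$-margin, and the greedy decoder.*

*(a) A learner given $n\le\frac12(1+1/e)^{H-1}$ teacher trajectories has $\mathbb E\operatorname{Err}(\hat\pi)\ge1/8$ on some instance.*

*(b) An online learner that outputs policies $\hat\pi,\hat q$ after $n$ episodes has, on some instance,*
$$\mathbb E\,D^2(\mathbb P^{\hat\pi,q^\star},\mathbb P^{\hat\pi,\hat q})\gtrsim 1\wedge B\sqrt{H/n}.$$

Part (a) is the construction of [20], placed in our model. Part (b) shows that no optimizer can make the distillation objective small in fewer than order $B^2H$ episodes. The proof is in Appendix B.

## 4 Two Students Allow for Efficient Horizon-Free Guarantees

> **Algorithm 1: Distillation with two students**
>
> **Require:** number of episodes $n$, step size $\lambda$, decoder.
>
> 1. Draw $\theta^1,\theta^2$ independently from $\mathcal N(0,\lambda I)$.
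> 2. For $t=1,\dots,n$:
>    - Record $\hat\pi_t=\pi_{\theta^1}$. Choose $(i,j)\in\{(1,2),(2,1)\}$ uniformly.
>    - Roll out $\pi_{\theta^i}$ and obtain $(s_1,y_1),\dots,(s_H,y_H)$.
>    - Shuffle these pairs uniformly and keep the first $N$, where $N\sim\mathrm{Unif}\{0,\dots,H\}$.
>    - For each kept pair $(s,y)$ in turn, draw an action $b$ with probability proportional to
>    $$q_{\theta^j}(b\mid s)\exp\big(-\tfrac\lambda2\|\phi(s,b)-\phi(s,y)\|^2\big)$$
>    and set $\theta^j\leftarrow\theta^j+\lambda\big(\phi(s,y)-\phi(s,b)\big)$.
> 3. Return $\hat\pi=\hat\pi_T$ with $T\sim\mathrm{Unif}\{1,\dots,n\}$.

Without the exponential factor, the update would be an unbiased SGD step on the log loss. An episode costs $O(H|\mathcal A|d)$ arithmetic operations and $H$ calls to the decoder. If $T$ is drawn in advance, only three parameter vectors are stored.

In view of Proposition 1(b), we control only the errors above a chosen resolution $\delta$. Define
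$$u_a(\theta,s)=\log\frac{q_\theta(a\mid s)}{q^\star(a\mid s)},\qquad
\ell_\delta(\theta,s)=\sum_{a:\,|u_a|\ge\delta}\big(q_\theta(a\mid s)+q^\star(a\mid s)\big)\,(1\wedge u_a^2).$$

**Theorem 4.** *Fix any decoder, $\delta\in(0,1]$ and $L,m\ge1$. Let $\omega\ge0$ be a function on states such that*
$$D^2\big(\pi_\theta(\cdot\mid s),\pi^\star(\cdot\mid s)\big)\le L\,\ell_\delta(\theta,s)+\omega(s)\qquad\text{for all }\theta,s.\tag{1}$$
*Run Algorithm 1 with $\lambda=\delta^2/(400m)$. With probability at least $1-\gamma$,*
$$\frac1n\sum_{t=1}^n\operatorname{Err}(\hat\pi_t)\lesssim\frac Ln\Big(\frac{mB^2}{\delta^2}+\log\frac1\gamma\Big)+L\delta^2He^{-m/2}+\mathbb E^{\pi^\star}\Big[1\wedge\sum_h\omega(s_h)\Big].$$
*The same bound without $\log(1/\gamma)$ holds for $\mathbb E\operatorname{Err}(\hat\pi)$.*

*Suppose instead that the labels come from an arbitrary policy $\tilde q$ with $\sup_\theta\mathbb E^{\pi_\theta}\sum_h\mathrm{KL}\big(\tilde q(\cdot\mid s_h)\,\|\,q^\star(\cdot\mid s_h)\big)\le\varepsilon_{\rm apx}$. Then the bound in expectation holds with an added term $L\varepsilon_{\rm apx}$.*

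Every decoder satisfies (1) for some $\omega$. This function measures how strongly the decoder reacts to errors below the resolution, and it is charged only along the *clean expert's* trajectories. A logarithmic choice of $m$ makes the middle term negligible.

The proof, in Appendix C, has four steps.

1. The update is reversible with respect to $\mu=\mathcal N(\theta^\star,\lambda I)$ at every state. A student that chose its own training states could disturb this equilibrium, because the states would depend on its current error. When the other student chooses them, $\mu\otimes\mu$ is preserved exactly.
2. A quadratic form inequality shows that an episode contracts functions supported where $\sum_h\ell_\delta(\theta,s_h)$ is large. The contraction does not weaken with $H$ or $d$.
3. The initial law has density of $L^2$ norm at most $e^{B^2/\lambda}$ relative to equilibrium. This bounds the total error of each student on the other's trajectories.
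4. A comparison among three policies turns these crossed errors into a bound on $\operatorname{Err}$.

## 5 Imitating Deterministic Experts with Unknown Corruptions

**Theorem 5.** *Suppose that the teacher has a $(p,\Delta)$-margin, and let $\varepsilon\le1/2$. Algorithm 1 with the greedy decoder and a step size $\lambda\asymp\Delta^2/\log\frac H{p\varepsilon}$ achieves $\mathbb E\operatorname{Err}(\hat\pi)\le\varepsilon$ once*
$$n\gtrsim\frac{B^2}{p\Delta^4\varepsilon}\log\frac{H}{p\varepsilon}.$$
*If the expert meets a state without the margin with probability $\varepsilon_0$, the error is at most $\varepsilon+O(\varepsilon_0)$.*

Consider the unknown corruption model of [20, Section 5]. There $q^\star=(1-\eta)\pi^\star+\eta\nu$ with $\pi^\star$ deterministic, $\eta\le\alpha$, $\nu\le\rho$ and $\alpha(1+\rho)<1$. Whenever this teacher is log-linear, Theorem 5 applies with $p=1-\alpha$ and $\Delta=1\wedge\log\frac{1-\alpha}{\alpha\rho}$. It also applies to a teacher sampled at an unknown temperature. No margin is needed away from the expert's trajectories, so the teacher may become uninformative after the student's first mistake.

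The bound is optimal in all five parameters.

**Proposition 2.** *Let $H\ge1$, $B\ge2$, $p\le1/2$, $\Delta\le1$ and $\varepsilon\le1/256$. An online learner with $\mathbb E\operatorname{Err}(\hat\pi)\le\varepsilon$ for all teachers of norm at most $B$ with a $(p,\Delta)$-margin needs*
$$n\gtrsim\frac{B^2}{p\Delta^4\varepsilon}\log\frac{H}{p\varepsilon}.$$

The hard family contains $(H/p\varepsilon)^{\Omega(B^2/\Delta^2)}$ experts, so a method that keeps a weight for each one does not run in polynomial time on it. Both proofs are in Appendix D.

## 6 Imitating Stochastic Experts

Let $v(s)=1-\max_a\pi^\star(a\mid s)$ and $V=\mathbb E^{\pi^\star}\sum_hv(s_h)$. Thus $V$ is the expected number of steps at which the clean expert departs from its most likely action. We consider two kinds of noise. The conditions on $p$ and $\kappa$ below are needed only at states that $\pi^\star$ visits.

**(a) Temperature noise.** The teacher is the expert at a known temperature $\beta\ge1$, and $\max_aq^\star(a\mid s)\ge p$. The decoder is $\pi_\theta\propto q_\theta^{\,\beta}$. Put $\Lambda=\beta$ and $L_0=\beta^2/p$.

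**(b) Dominated mixture noise.** Here $q^\star=(1-\eta)\pi^\star+\eta\nu$ with $\eta,\nu$ known, and $\nu\le2\kappa\pi^\star$ on the support of $\pi^\star$. This inequality follows from $\kappa$-domination as defined in [20]. Put
$$\Lambda=1+\frac{2\eta\kappa}{1-\eta},\qquad L_0=\frac{\Lambda}{1-\eta}.$$
The decoder keeps the actions with $q_\theta-\eta\nu\ge q_\theta/(2\Lambda)$ and plays them in proportion to $q_\theta-\eta\nu$. If it keeps none, it plays a fixed action. It returns $\pi^\star$ on input $q^\star$ wherever the domination condition holds.

**Theorem 6.** *In either case, for $\varepsilon\le1/2$, Algorithm 1 with a suitable step size achieves $\mathbb E\operatorname{Err}(\hat\pi)\le\varepsilon$ once*
$$n\gtrsim L_0\Lambda^2\,\frac{B^2(V+\varepsilon)}{\varepsilon^2}\,\log\frac{L_0H}{\varepsilon}.$$

**Proposition 3.** *Let $\beta\ge1$ and let $1\le k\le H$ be an integer. Every online learner has*
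$$\mathbb E\operatorname{Err}(\hat\pi)\gtrsim1\wedge\beta^2B\sqrt{k/n}$$
*on some instance of case (a) with $p=1/2$ and $V\le k$.*

For temperature noise with $p=1/2$, $V\ge1$ and small $\varepsilon$, the optimal number of episodes is therefore $\widetilde\Theta(\beta^4B^2V/\varepsilon^2)$. Taking $\beta=1$ shows that the dependence on $V$ is necessary even without noise. The proofs are in Appendix E.

## 7 Discussion

The table summarizes the results for constant noise parameters and a small constant error.

| Target | Access | Episodes | Reference |
|---|---|---|---|
| Deterministic clean expert | offline | $e^{\Omega(H)}$ | Proposition 1(a), after [20] |
| Noisy teacher | online | $\Omega(B^2H)$ | Proposition 1(b) |
| Deterministic clean expert | online | $\Theta(B^2\log 2H)$, at the cost of SGD | Theorem 5, Proposition 2 |
| Stochastic clean expert, $V\ge1$ | online | $\widetilde\Theta(B^2V)$, at the cost of SGD | Theorem 6, Proposition 3 |

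### 7.1 Limitations

We answer the efficiency question for log-linear teachers, and not for arbitrary policy classes. The *teacher* must be realizable, up to $\varepsilon_{\rm apx}$. If only the clean expert is linear, the statistical query lower bound for halfspaces with random label noise [6] suggests a computational obstacle.

The step size depends on bounds for $\Delta$ or $V$. We do not claim that the dependence on $\eta$ and $\kappa$ in Theorem 6 is optimal. Our proof uses the second student and the modified update, but we do not show that either is necessary. We report no experiments.

### 7.2 Related Work

**Noisy expert feedback.** The problem, the offline lower bound and the idea of rolling out the student as it will be deployed come from [20]. Sekhari et al. [19] studied noisy experts with a margin, with bounds that depend on the horizon. Lee et al. [13] obtain optimal rates for finite classes using exponential weights. In our model, sampling from a log-concave posterior is a natural route to efficiency, but the usual guarantee then scales with $d$.

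Lee et al. also prove that two policies that agree with the expert on each other's trajectories are close to it. Their result extends a deterministic one of Li and Zhang [14]. Our Lemma 1 strengthens it, apart from constants, by allowing an additional error that is charged only on the expert's trajectories.

**Log-linear models.** Chen et al. [4] analyze normalized SGD in the overparameterized model. They bound coverage of the data-generating policy in terms of that policy's inherent variance. Our $V$ is a similar quantity, but it belongs to the clean expert and not to the source of the labels. Selective sampling gives logarithmic mistake bounds under parametric noise and adaptive inputs, with a factor of the dimension or a log-determinant [5].

**Techniques.** Constant-step SGD generally has a biased stationary law [7]. Our update is a two-block Gibbs step [15], related to contrastive divergence [11], Barker's rule [3] and the exchange algorithm [16]. Letting one replica drive another's moves is familiar from ensemble samplers [9], and co-teaching [10] uses two networks against label noise. The test function and Feynman–Kac arguments follow standard methods for Markov processes [2, 21].

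### 7.3 Future Directions

It would be useful to know whether one student suffices, and whether the last iterate has the same guarantee. A harder question is whether an efficient learner can remain horizon-free when every teacher logit is misspecified by a small constant.

## A Technical Tools

**Lemma 1 (Three-policy comparison).** *Let $\pi^0,\pi^1,\pi^2$ be policies, and let $a_1,a_2,\omega$ be nonnegative functions on states. Suppose that $D^2(\pi^i(\cdot\mid s),\pi^0(\cdot\mid s))\le a_i(s)+\omega(s)$ for $i=1,2$ and all $s$. Then*
$$D^2(\mathbb P^{\pi^0},\mathbb P^{\pi^1})\lesssim\mathbb E^{\pi^2}\Big[1\wedge\sum_ha_1(s_h)\Big]+\mathbb E^{\pi^1}\Big[1\wedge\sum_ha_2(s_h)\Big]+\mathbb E^{\pi^0}\Big[1\wedge\sum_h\omega(s_h)\Big].$$

*Proof.* For $x,y,z\ge0$,
$$(\sqrt x-\sqrt y)^2\le x+y+z-3(xyz)^{1/3}\le(\sqrt x-\sqrt y)^2+(\sqrt y-\sqrt z)^2+(\sqrt z-\sqrt x)^2.\tag{2}$$
The first inequality is AM–GM for $\sqrt{xy},\sqrt{xy},z$. The second is due to Kober [12]. It follows from Schur's inequality and AM–GM, which give $a^3+b^3+c^3+3abc\ge\sum ab(a+b)\ge2\sum(ab)^{3/2}$, with sums over the three pairs.

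Let $w_h=1-\sum_a\prod_{i=0}^2\pi^i(a\mid s_h)^{1/3}\in[0,1]$. By (2) and the Hellinger triangle inequality,
$$w_h\le b^0(s_h)+b^1(s_h)+b^2(s_h),\qquad b^0=4\omega,\quad b^1=2a_2,\quad b^2=2a_1.$$

Take expectations under $Q=\frac13\sum_i\mathbb P^{\pi^i}$. Let $\mathcal F_h$ be generated by $(s_1,a_1,\dots,s_h)$, and $\mathcal F_{H+1}$ by the whole trajectory. Let $Z^i_h$ be the density of $\mathbb P^{\pi^i}$ with respect to $Q$ on $\mathcal F_h$, and put $\Gamma_h=(Z_h^0Z_h^1Z_h^2)^{1/3}\le1$. The policies share the initial law and the transitions, so $\Gamma_1=1$ and $\mathbb E[\Gamma_{h+1}\mid\mathcal F_h]=(1-w_h)\Gamma_h$. Hence
$$R:=1-\mathbb E\Gamma_{H+1}=\sum_h\mathbb E[\Gamma_hw_h].$$
By (2), $D^2(\mathbb P^{\pi^0},\mathbb P^{\pi^1})\le\frac32R$.

*Truncation.* Let $\bar w_h=(1\wedge\sum_{j\le h}w_j)-(1\wedge\sum_{j<h}w_j)$. Let $S$ be the first $h$ with $\sum_{j\le h}w_j\ge1$, or $H+1$ if there is none. Then $\bar w_h=w_h$ for $h<S$, and $\sum_{h\le S}\bar w_h=1$ when $S\le H$. Optional stopping gives
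$$\mathbb E\sum_{h\ge S}\Gamma_hw_h\le\mathbb E[\Gamma_S\mathbf 1_{S\le H}]\le\sum_h\mathbb E[\bar w_h\mathbf 1_{h\le S}\Gamma_S]\le\sum_h\mathbb E[\bar w_h\Gamma_h].$$
Therefore $R\le2\sum_h\mathbb E[\bar w_h\Gamma_h]$.

*Change of measure.* For each $i$,
$$\Gamma_h\le57Z_h^i+\tfrac14(1-\Gamma_h).\tag{3}$$
This is clear when $\Gamma_h\le1/5$. Otherwise it follows from $\Gamma_h^3\le\frac94Z_h^i$, which holds because the three densities sum to $3$.

Split $\bar w_h=\sum_i\bar w_h^i$ in proportion to the $b^i(s_h)$. Each $\bar w^i_h$ is $\mathcal F_h$-measurable, and $\sum_h\bar w_h^i\le1\wedge\sum_hb^i(s_h)$. By (3),
$$\sum_h\mathbb E[\bar w_h\Gamma_h]\le57\sum_i\mathbb E^{\pi^i}\Big[1\wedge\sum_hb^i(s_h)\Big]+\frac14\sum_h\mathbb E[\bar w_h(1-\Gamma_h)].$$
The last sum is at most $R$, since $1-\Gamma_h\le\mathbb E[1-\Gamma_{H+1}\mid\mathcal F_h]$ and $\sum_h\bar w_h\le1$. Thus $R\le228\sum_i\mathbb E^{\pi^i}[1\wedge\sum_hb^i(s_h)]$. ∎

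**Lemma 2 (A hypercube of teachers).** *Let $n\ge1$ and $1\le k\le H$. Let either $z=0$ and $\beta\ge1$, or $z=\beta=1$. There are an MDP and a family of teachers of norm at most $B$ with the following properties.*

- *The transitions do not depend on the actions.*
- *Each episode has $k$ states with two actions and teacher log-odds within $1/2$ of $z$. All other states have one action.*
- *For $\pi^\star\propto(q^\star)^\beta$, every online learner has $\mathbb E\operatorname{Err}(\hat\pi)\gtrsim1\wedge\beta^2B\sqrt{k/n}$ for some teacher in the family.*

*Proof.* Put $M=\lceil B\sqrt{n/k}\rceil$ and $\xi^2=\frac{B^2}{kM}\wedge\frac1{4k\beta^2}$. An episode chooses one of $M$ disjoint blocks uniformly, visits its $k$ states, and then visits $H-k$ states with one action. At a block state $s$, let the reference log-odds of action $1$ be $z$. Let $\phi(s,0)=0$ and $\phi(s,1)=\mathbf e_s$, a basis vector. Take $\theta^\star\in\{\pm\xi\}^{kM}$, so that $\|\theta^\star\|\le B$.

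Flipping one sign changes the law of the data by at most $(n/M)\xi^2/2\le1/2$ in KL divergence. By Pinsker's inequality and Assouad's lemma, every estimator gets at least $kM/4$ signs wrong on average over the family.

At a single state, the two possible expert distributions have squared Hellinger distance $r\asymp\beta^2\xi^2$, and $kr\le1$. Two experts that differ at $j_i$ states of block $i$ are at squared distance
$$\frac1M\sum_i\big(1-(1-r)^{j_i}\big)\ge\frac r{2M}\sum_ij_i.$$
Rounding $\hat\pi$ to the nearest expert multiplies its error by at most $4$. The average error is therefore $\gtrsim k\beta^2\xi^2=\frac{\beta^2B^2}M\wedge\frac14$. Since $M\le2\max\{1,B\sqrt{n/k}\}$ and $\beta B\ge1$, the claim follows. ∎

## B Proofs from Section 3

*Proof of Proposition 1.* (a) Take a chain of $H$ states. At the first $H-1$ states the features vanish, and the action that continues along the chain has reference log-odds $1$. The other action leads to an absorbing state with one action. At the last state, take $q_0$ uniform, $\phi(s,1)=1$ and $\phi(s,0)=0$. Let $\theta^\star=\pm1$.

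A teacher trajectory reaches the last state with probability $(1+1/e)^{-(H-1)}$. With probability at least $1/2$ none of the $n$ trajectories does, and the data then have the same law under both signs. The two experts are at squared distance $1$, so the errors of any policy against them sum to at least $1/2$. The average error is at least $1/8$.

(b) Apply Lemma 2 with $z=\beta=1$ and $k=H$ to the output $\hat q$. These teachers have a $(\frac12,\frac12)$-margin. The transitions ignore the actions, so $\mathbb P^{\hat\pi,q}=\mathbb P^q$ for every $q$. ∎

## C Proofs from Section 4

Throughout, $\lambda=\delta^2/(400m)$, $\mu=\mathcal N(\theta^\star,\lambda I)$ and $\zeta=\delta^2e^{-m/2}$. We identify a bounded function with its multiplication operator. For self-adjoint operators, $\preceq$ is the order of quadratic forms.

### C.1 One label

Fix a state $s$ and suppress it from the notation, writing $\phi_a$, $q^\star_a$ and $u_a(\theta)$. Let $\theta'$ be the result of one update from $\theta$ with a fresh label $y\sim q^\star$. Put $K_sf(\theta)=\mathbb E[f(\theta')\mid\theta]$ and $\theta^+=\theta+\lambda\phi_y$. Then
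$$\theta=\theta^+-\lambda\phi_y,\qquad\theta'=\theta^+-\lambda\phi_b .$$

**Lemma 3.** *If $\theta\sim\mu$, then $y$ and $b$ are independent and identically distributed given $\theta^+$. Consequently $K_s$ is self-adjoint on $L^2(\mu)$, and $0\preceq K_s\preceq I$.*

*Proof.* The joint density of $(\theta^+,y)$ is
$$\mu(\theta^+-\lambda\phi_y)\,q^\star_y\;\propto\;\mu(\theta^+)\,q_0(y)\exp\big(\langle\theta^+,\phi_y\rangle-\tfrac\lambda2\|\phi_y\|^2\big),$$
because the factors $e^{\pm\langle\theta^\star,\phi_y\rangle}$ cancel. Expanding the square in Algorithm 1 shows that, given $(\theta^+,y)$, the law of $b$ is proportional to $q_0(b)\exp(\langle\theta^+,\phi_b\rangle-\frac\lambda2\|\phi_b\|^2)$. This proves the first claim. It follows that
$$\langle f,K_sg\rangle=\mathbb E\big[\mathbb E[f(\theta)\mid\theta^+]\,\mathbb E[g(\theta)\mid\theta^+]\big],$$
which gives the rest. ∎

**Lemma 4.** $K_s\preceq1+\zeta-\ell_\delta(\cdot,s)/80$.

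*Proof.* Define
$$g(u)=\tfrac1{20}\operatorname{sign}(u)\,(1\wedge|u|)\,\big(1\wedge\tfrac{|u|}{\delta}\big)^m,\qquad c_a=g(u_a(\theta^+)),\qquad\psi=c_y-c_b.$$
Let $\theta\sim\mu$. By Lemma 3, exchanging $y$ and $b$ with $\theta^+$ fixed preserves the joint law. It also exchanges $\theta$ with $\theta'$ and changes the sign of $\psi$. Hence
$$\langle f,K_sf\rangle\le\tfrac12\mathbb E\big[f(\theta)^2e^{\psi}+f(\theta')^2e^{-\psi}\big]=\mathbb E\big[f(\theta)^2e^\psi\big].$$
It suffices to show that $\mathbb E[e^\psi\mid\theta]\le1+\zeta-\ell_\delta(\theta,s)/80$ for every $\theta$.

Fix $\theta$. Write $q_a=q_\theta(a)$, $u_a=u_a(\theta)$, $\bar u_a=1\wedge|u_a|$ and $g_a=g(u_a)$. We use three facts.

- The function $u_a(\cdot)$ is $2$-Lipschitz, so $|u_a(\theta^+)-u_a|\le2\lambda$.
- The exponential factor in the update lies in $[e^{-2\lambda},1]$, so $\mathbb P(b=a)/q_a\in[e^{-2\lambda},e^{2\lambda}]$.
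- We have $(q_a-q_a^\star)g_a=(q_a+q_a^\star)\tanh(|u_a|/2)|g_a|\ge0.46\,(q_a+q_a^\star)\bar u_a|g_a|$.

Let $G_a$ and $\epsilon_a$ be the suprema of $|g|$ and $|g-g_a|$ on $[u_a-2\lambda,u_a+2\lambda]$. Since $|\psi|\le1/10$, we have $e^\psi-1\le c_y-c_b+2c_y^2+2c_b^2$. Taking expectations and using the three facts,
$$\mathbb E[e^\psi\mid\theta]-1\le\sum_a(q_a+q_a^\star)\,T_a,\qquad T_a=-0.46\,\bar u_a|g_a|+\epsilon_a+3\lambda G_a+2.1\,G_a^2.\tag{4}$$

*Case $|u_a|\ge\delta/2$.* Every point of the interval has absolute value at least $0.4\delta$. So $\log|g|$ is Lipschitz there with constant $(m+1)/(0.4\delta)\le5m/\delta$, and it stays within $10m\lambda/\delta=\delta/40$ of $\log|g_a|$. Using $\delta\le2\bar u_a$ and $|g_a|\le\bar u_a/20$, we get $G_a\le1.03|g_a|$ and
$$\epsilon_a\le0.06\,\bar u_a|g_a|,\qquad3\lambda G_a\le0.02\,\bar u_a|g_a|,\qquad2.1\,G_a^2\le0.12\,\bar u_a|g_a|.$$
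Thus $T_a\le-\bar u_a|g_a|/4\le0$. If $|u_a|\ge\delta$, then $|g_a|=\bar u_a/20$, so $T_a\le-\bar u_a^2/80$.

*Case $|u_a|<\delta/2$.* The interval lies in $[-0.6\delta,0.6\delta]$. There $|g|\le0.03\,\delta\,(0.6)^m$ and $|g'|\le m(0.6)^m/10$. Hence $\epsilon_a\le\delta^2(0.6)^m/2000$ and $T_a\le\delta^2(0.6)^m/100\le\zeta/2$.

Since $\sum_a(q_a+q_a^\star)=2$, the claim follows from (4). ∎

### C.2 One episode

Fix a state sequence $\tau=(s_1,\dots,s_H)$ and write $K_h=K_{s_h}$. Each label is used at most once, so training on $\tau$ has the Markov operator
$$M_\tau=\mathbb E\big[K_{\sigma(1)}\cdots K_{\sigma(N)}\big],$$
where $\sigma$ is the shuffle. Reversing $(\sigma(1),\dots,\sigma(N))$ preserves its law. So $M_\tau$ is self-adjoint and equals $\mathbb E[K_{\sigma(N)}\cdots K_{\sigma(1)}]$.

**Lemma 5.** *Let $W_\tau(\theta)=1\wedge\sum_h\ell_\delta(\theta,s_h)$. Then $M_\tau\preceq1+H\zeta-W_\tau/324$.*

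*Proof.* Let $f_0=f\in L^2(\mu)$ and $f_k=K_{\sigma(k)}f_{k-1}$. Let $R_k=\{\sigma(k+1),\dots,\sigma(H)\}$ be the unused indices, and put $W_k=1\wedge\sum_{h\in R_k}\ell_\delta(\cdot,s_h)$. We have
$$2\langle f,(I-M_\tau)f\rangle=\mathbb E\big[\|f-f_N\|^2+\|f\|^2-\|f_N\|^2\big].$$
Write $\|f\|^2-\|f_N\|^2$ as a telescoping sum. We have $\mathbb P(N>k)=\frac{H-k}{H+1}$, and given the first $k$ indices, $\sigma(k+1)$ is uniform on the $H-k$ elements of $R_k$. The right side therefore equals
$$\frac1{H+1}\sum_{k=0}^H\mathbb E\Big[\|f-f_k\|^2+\sum_{h\in R_k}\big(\|f_k\|^2-\|K_hf_k\|^2\big)\Big].$$
By Lemma 3, $K_h^2\preceq K_h$ and $\|f_k\|\le\|f\|$. By Lemma 4, the bracket is then at least
$$\|f-f_k\|^2+\tfrac1{80}\|\sqrt{W_k}f_k\|^2-H\zeta\|f\|^2\;\ge\;\tfrac1{81}\|\sqrt{W_k}f\|^2-H\zeta\|f\|^2.$$
The last step uses $\|\sqrt{W_k}f\|\le\|f-f_k\|+\|\sqrt{W_k}f_k\|$ and Cauchy–Schwarz.

For $0\le x\le X$ with $X>0$, we have $1\wedge x\ge(x/X)(1\wedge X)$. Each index lies in $R_k$ with probability $1-k/H$, so $\mathbb EW_k\ge(1-k/H)W_\tau$ pointwise. Averaging over $k$ gives
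$$2\langle f,(I-M_\tau)f\rangle\ge\tfrac1{162}\langle f,W_\tau f\rangle-H\zeta\|f\|^2 .\qquad∎$$

### C.3 Proof of Theorem 4

Let $X_t=(\theta^1,\theta^2)$ be the parameters at the start of episode $t$. They form a Markov chain with operator $\mathcal K=\frac12(\mathcal K_1+\mathcal K_2)$, where $\mathcal K_j$ trains student $j$.

For fixed $\theta^1$, the operator $\mathcal K_2$ acts on the second coordinate as $\mathbb E^{\pi_{\theta^1}}[M_\tau]$. The law of $\tau$ here does not depend on $\theta^2$, so this is a mixture of self-adjoint operators. The same holds for $\mathcal K_1$. Hence $\mathcal K$ is self-adjoint on $L^2(\mu\otimes\mu)$, and Lemma 5 gives
$$\mathcal K\preceq1+H\zeta-U\preceq e^{H\zeta-U},\qquad U(\theta^1,\theta^2)=\frac{\mathbb E^{\pi_{\theta^1}}[W_\tau(\theta^2)]+\mathbb E^{\pi_{\theta^2}}[W_\tau(\theta^1)]}{648}\in[0,1].$$

Put $A=e^{U/2}\mathcal Ke^{U/2}$, so that $A\preceq e^{H\zeta}$. Since $A$ preserves nonnegativity, $|\langle f,Af\rangle|\le\langle|f|,A|f|\rangle$. As $A$ is self-adjoint, it follows that $\|A\|\le e^{H\zeta}$.

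Let $\varrho$ be the density of $X_1$ with respect to $\mu\otimes\mu$. A Gaussian integral gives $\|\varrho\|=e^{\|\theta^\star\|^2/\lambda}$. Therefore
$$\mathbb E\exp\Big(\sum_{t=1}^nU(X_t)\Big)=\big\langle\varrho,\;e^{U/2}A^{n-1}e^{U/2}\mathbf 1\big\rangle\le\exp\Big(\frac{B^2}\lambda+1+nH\zeta\Big).\tag{5}$$

Apply Lemma 1 with $\pi^0=\pi^\star$, $\pi^i=\pi_{\theta^i}$ and $a_i=L\ell_\delta(\theta^i,\cdot)$. Its hypothesis is (1). Since $L\ge1$,
$$\operatorname{Err}(\hat\pi_t)\lesssim L\,U(X_t)+\mathbb E^{\pi^\star}\Big[1\wedge\sum_h\omega(s_h)\Big].\tag{6}$$
Markov's inequality in (5), together with (6), gives the high-probability bound. Jensen's inequality gives the bound in expectation.

Finally, suppose that the labels come from $\tilde q$. By the chain rule, the law of the whole interaction has KL divergence at most $n\varepsilon_{\rm apx}$ from its law under $q^\star$. The Donsker–Varadhan inequality and (5) give
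$$\mathbb E\sum_tU(X_t)\le n\varepsilon_{\rm apx}+B^2/\lambda+1+nH\zeta.$$
Inequality (6) holds for every value of $X_t$, so the last claim follows. ∎

## D Proofs from Section 5

### D.1 Proof of Theorem 5

Take $\delta=\Delta/2$. Suppose that $s$ has the margin and that $\pi_\theta$ plays $a\ne a^\star$ there. Then $q_\theta(a)\ge q_\theta(a^\star)$, so $u_a-u_{a^\star}\ge2\delta$.

- If $u_{a^\star}\le-\delta$, the action $a^\star$ contributes at least $p\delta^2$ to $\ell_\delta$.
- Otherwise $u_a\ge\delta$ and $q_\theta(a)\ge pe^{-\delta}\ge p/2$, so $a$ contributes at least $p\delta^2/2$.

Thus (1) holds with $L=2/(p\delta^2)$, where $\omega$ is the indicator of the states without the margin. Theorem 4 gives
$$\mathbb E\operatorname{Err}(\hat\pi)\lesssim\frac{mB^2}{p\Delta^4n}+\frac Hpe^{-m/2}+\varepsilon_0.$$
Choose $m=2\log\frac{CH}{p\varepsilon}$ for a large universal constant $C$. ∎

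### D.2 Proof of Proposition 2

Put
$$k=\Big\lfloor\frac{B^2}{2\Delta^2}\Big\rfloor,\qquad M=\Big\lfloor\frac1{16\varepsilon}\Big\rfloor\ge16,\qquad J=\Big\lfloor\frac{(1-p)e^\Delta}p\Big\rfloor\ge\max\Big\{1,\frac1{4p}\Big\}.$$

*The instance.* There are $k$ groups, each made of $M$ blocks of $H$ states. An episode chooses a block uniformly and visits its states in order, whatever actions are played. The reference policy gives probability $p$ to action $0$ and $pe^{-\Delta}$ to each of the actions $1,\dots,J$. Any remaining mass, which is less than $pe^{-\Delta}$, goes to one more action. The features $\phi(s,a)=\mathbf e_{s,a}$ are orthonormal.

Independently for each group $j$, draw $Z_j=(z_j,a_j)$ uniformly from the $F=MHJ$ pairs consisting of a state in the group and an action in $\{1,\dots,J\}$. Set
$$\theta^\star=\Delta\sum_j(\mathbf e_{z_j,a_j}-\mathbf e_{z_j,0}).$$
Then $\|\theta^\star\|\le B$. The teacher swaps the probabilities of $0$ and $a_j$ at each $z_j$ and otherwise equals $q_0$, so it has a $(p,\Delta)$-margin. The expert plays $a_j$ at $z_j$ and plays $0$ everywhere else.

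*From imitation to identification.* Let $\mathcal L_j$ be the set of pairs $(z,a)$ in group $j$ with the following property: on the block of $z$, with probability greater than $1/2$, the policy $\hat\pi$ plays $a$ at $z$ and $0$ at all other states. Each block contributes at most one pair. So if $\mathcal L_j\neq\{Z_j\}$, then on some block of group $j$, the policy $\hat\pi$ reproduces the expert's actions with probability at most $1/2$. Since $1-\sqrt{1/2}\ge1/4$,
$$\operatorname{Err}(\hat\pi)\ge\frac{\#\{j:\mathcal L_j\ne\{Z_j\}\}}{4kM}.$$

*Identification is hard.* Compare the law of the data with its law when the $j$th term of $\theta^\star$ is deleted. The state $z_j$ is visited $n/(kM)$ times in expectation. Each visit contributes $p(1-e^{-\Delta})\Delta\le p\Delta^2$ to the KL divergence. The mutual information between $Z_j$ and the data is therefore at most $np\Delta^2/(kM)$.

Suppose that $n\le kM\log F/(4p\Delta^2)$. Since $F\ge16$, Fano's inequality gives $\mathbb P(\mathcal L_j\ne\{Z_j\})\ge1/2$. Then $\mathbb E\operatorname{Err}(\hat\pi)\ge1/(8M)>\varepsilon$. Finally, $kM\gtrsim B^2/(\Delta^2\varepsilon)$ and $\log F\gtrsim\log\frac H{p\varepsilon}$. ∎

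## E Proofs from Section 6

**Lemma 6.** *In either case of Section 6, let $\delta\le1/(4\Lambda)$. For every state $s$ visited by $\pi^\star$ and every $\theta$,*
$$D^2\big(\pi_\theta(\cdot\mid s),\pi^\star(\cdot\mid s)\big)\lesssim L_0\,\ell_\delta(\theta,s)+\Lambda^2\delta^2v(s).$$

*Proof.* We use the notation of Lemma 4. Let $a^\star$ be a most likely action of $\pi^\star$. Call an action *accurate* if $|u_a|<\delta$. If $\pi_\theta$ is proportional to a nonnegative vector $x$, then for every $c\ge0$,
$$D^2(\pi_\theta,\pi^\star)\le\sum_a\big(\sqrt{cx_a}-\sqrt{\pi_a^\star}\big)^2.\tag{7}$$
Indeed, let $\vartheta\le\pi/2$ be the angle between $\sqrt x$ and $\sqrt{\pi^\star}$. The left side is $1-\cos\vartheta$, and the right side is at least $\sin^2\vartheta$. If $x=0$, the right side is $1$, so (7) holds for any $\pi_\theta$.

*Temperature noise.* Take $x_a=\pi_a^\star e^{\beta u_a}$ and $c=e^{-\beta w}$, where $w=u_{a^\star}$ if $a^\star$ is accurate and $w=0$ otherwise. The $a$th term of (7) is
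$$\pi_a^\star\big(e^{\beta(u_a-w)/2}-1\big)^2.$$
If $a^\star$ is accurate, its term vanishes. So the accurate actions contribute at most $3\beta^2\delta^2v(s)$ in total.

For an inaccurate action, we have $|u_a-w|\le2|u_a|$ and $\pi_a^\star\le(q_a^\star/q^\star_{a^\star})^\beta\le q_a^\star/p$. There are three cases.

- If $\beta u_a\le1$, its term is at most $3\beta^2\bar u_a^2q_a^\star/p$.
- If $\beta u_a>1$ and $q_a\le q^\star_{a^\star}$, its term is at most $\pi_a^\star e^{\beta u_a+1}\le e\,(q_a/q^\star_{a^\star})^\beta\le3\beta^2\bar u_a^2q_a/p$.
- If $\beta u_a>1$ and $q_a>q^\star_{a^\star}$, then $L_0\ell_\delta\ge1$, and the lemma holds because $D^2\le1$.

Summing the terms proves the claim.

*Mixture noise.* Take $x_a=(q_a-\eta\nu_a)/(1-\eta)$ for kept actions and $x_a=0$ for the others. Put $P_a=(1-\eta)\pi_a^\star$ and $X_a=(1-\eta)x_a$. Domination gives $P_a\ge q_a^\star/\Lambda$ on the support of $\pi^\star$.

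An accurate action outside the support is dropped, because $1-\eta\nu_a/q_a=1-e^{-u_a}\le\delta$. An accurate action in the support is kept, because
$$1-\eta\nu_a/q_a\ge1-(1-1/\Lambda)e^\delta\ge1/(2\Lambda).$$
It also satisfies $|x_a/\pi_a^\star-1|=|q_a-q_a^\star|/P_a\le1.2\Lambda\delta\le0.3$.

Take $c=\pi^\star_{a^\star}/x_{a^\star}$ if $a^\star$ is accurate, and $c=1$ otherwise. Then $c\le2$ and $|c-1|\lesssim\Lambda\delta$. Whenever $c\ne1$, the term of $a^\star$ vanishes. Hence (7) gives
$$D^2(\pi_\theta,\pi^\star)\lesssim\Lambda^2\delta^2v(s)+\frac1{1-\eta}\sum_{a\text{ inaccurate}}\big(\sqrt{X_a}-\sqrt{P_a}\big)^2.$$
Let $r_a=q_a-q_a^\star$. Since $r_a^2/(q_a+q_a^\star)\le(q_a+q_a^\star)\bar u_a^2$, it remains to show that
$$\big(\sqrt{X_a}-\sqrt{P_a}\big)^2\le8\Lambda\,\frac{r_a^2}{q_a+q_a^\star}.\tag{8}$$

Suppose that $a$ is kept. Then $X_a-P_a=r_a$ and $X_a\ge q_a/(2\Lambda)$. Either $P_a\ge q_a^\star/\Lambda$, or $P_a=0$ and $q_a\ge q_a^\star$. In both cases $X_a+P_a\ge(q_a+q_a^\star)/(4\Lambda)$. The left side of (8) is at most $r_a^2/(X_a+P_a)$, so (8) holds.

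Suppose that $a$ is dropped. We may assume that $P_a>0$. The rule for keeping $a$ is monotone in $q_a$ and keeps it at $q_a^\star$, so $q_a<q_a^\star$. Then $P_a+r_a<q_a^\star/(2\Lambda)\le P_a/2$. Thus $P_a\le4r_a^2/P_a\le4\Lambda r_a^2/q_a^\star$, which gives (8). ∎

*Proof of Theorem 6.* By Lemma 6, condition (1) holds with $L=CL_0$ for a universal constant $C$. We take $\omega=C\Lambda^2\delta^2v$ on the states visited by $\pi^\star$, and $\omega=1$ elsewhere. Theorem 4 gives
$$\mathbb E\operatorname{Err}(\hat\pi)\lesssim\frac{L_0mB^2}{\delta^2n}+L_0He^{-m/2}+\Lambda^2\delta^2V.$$
Choose $\delta^2=\frac{c\,\varepsilon}{\Lambda^2(V+\varepsilon)}$ and $m=2\log\frac{L_0H}{c\,\varepsilon}$ for a small universal constant $c\le1/16$. ∎

*Proof of Proposition 3.* Apply Lemma 2 with $z=0$. Every state has at most two actions, and only $k$ states per episode have two. So $p=1/2$ is valid and $V\le k$. ∎
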